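# Approximation schemes and lower bounds for single machine scheduling with job-dependent machine deterioration and partial maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single machine whose maintenance level drops by a job-dependent amount with every job, and can be restored by maintenance activities of freely chosen length. Luo, Xu, Tong and Lin proved that minimizing the total completion time in this model is NP-hard, and gave an $O(n\log n)$-time $2$-approximation algorithm. We give a deterministic $(1+\epsilon)$-approximation algorithm that uses
$$O\big(\min\{\,n^3/\epsilon,\ \ n+\epsilon^{-4}\log^5(1/\epsilon)\,\}\big)$$
arithmetic operations. For integer data and initial maintenance level $L$, we also give an exact algorithm that uses $O(n^2(L+1))$ operations. Under the Strong Exponential Time Hypothesis, neither the exponent of $1/\epsilon$ nor that of $L$ can be brought below one, even at the price of a factor $2^{o(n)}$. For the total *weighted* completion time, we prove strong NP-hardness and give a polynomial time approximation scheme.

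## 1 Introduction

Maintenance takes machine time away from jobs, so the two have to be planned together. In one line of work the maintenance periods are part of the input; see Lee and Liman [11] and the survey of Ma *et al.* [13]. In another, represented by Qi *et al.* [14], the scheduler decides when to maintain. Bock *et al.* [3] introduced a model of the second kind in which the need for maintenance depends on which jobs have been processed. This paper determines the approximability of its partial maintenance variant, with and without job weights.

### 1.1 Problem definition

There is a set $\mathcal J$ of $n$ jobs. Job $j$ has a processing time $p_j$, a deterioration $\delta_j$ and a weight $w_j$. The machine has a *maintenance level*, which starts at $\mathrm{ML}_0$ and must stay in $[0,\mathrm{ML}^{\max}]$. Job $j$ runs without preemption and lowers the level by $\delta_j$. Between jobs one may insert a *maintenance activity* (MA) of any length, which raises the level by that length.

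With $C_j$ the completion time of job $j$, we consider the problems $(1|p\mathrm{MA}|\sum_j C_j)$ and $(1|p\mathrm{MA}|\sum_j w_jC_j)$. All data are non-negative integers and weights are positive. We assume $\delta_j\le \mathrm{ML}^{\max}$, since otherwise there is no feasible schedule. Running times count operations on a unit-cost RAM with integer division; all numbers that occur have polynomial length.

### 1.2 Prior work and our contribution

Bock *et al.* [3] solved special cases of $(1|p\mathrm{MA}|\sum_j C_j)$ by the shortest processing time (SPT) rule. Luo *et al.* [12] proved the general problem NP-hard and gave a $2$-approximation algorithm. We know of no better published ratio for it, and of no approximation result for the general weighted problem. When all $p_j=0$, the weighted problem is total weighted tardiness with a common due date. For that case Kellerer and Strusevich [9] gave a fully polynomial time approximation scheme (FPTAS).

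Lemma 1 below turns the problem into one with controllable processing times and a budget on the total compression. Without weights, this is a case of the resource dependent assignment problem. Yedidsion *et al.* [18] proved that problem NP-hard, and Shabtay *et al.* [15] gave pseudo-polynomial algorithms for it. We therefore do not claim pseudo-polynomial solvability as new, and some FPTAS can be obtained by combining [15] with the first rounding step of Section 5.3. The rounded numbers are of order $n^2/\epsilon$, however, so this black-box route does not give a linear running time. For all-or-nothing compression without weights, Damerius *et al.* [4] gave a polynomial time approximation scheme (PTAS), and Armbruster *et al.* [2] solved the case of a cardinality budget.

Our results are as follows.

* The problem $(1|p\mathrm{MA}|\sum_j C_j)$ has an FPTAS with running time $O(\min\{n^3/\epsilon,\ n+\epsilon^{-4}\log^5(1/\epsilon)\})$ (Theorem 12). For every fixed $\epsilon$, this improves both the ratio and the running time of [12].
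* The same problem is solvable exactly in $O(n^2(\mathrm{ML}_0+1))$ time (Theorem 11).
* The exponent one of $1/\epsilon$ and of $\mathrm{ML}_0$ is optimal under the Strong Exponential Time Hypothesis (SETH) (Theorem 7).
* The problem $(1|p\mathrm{MA}|\sum_j w_jC_j)$ is strongly NP-hard, and so has no FPTAS unless P = NP (Theorem 6). It does have a PTAS (Theorem 13).

The main obstacle is that an optimal schedule follows one priority order before the first MA and a different one after it [12]. We build the schedule from both ends inwards, so that the unscheduled jobs are always described by one threshold in each order. Such descriptions of job sets are familiar from Lawler's algorithm for total tardiness [10]. We also use the standard techniques of grouping (cf. [5]) and of trimming a state space [7, 17].

Section 2 gives the structural facts. Sections 3 and 4 contain the hardness results, and Sections 5 and 6 the algorithms. Section 7 lists open questions.

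## 2 Preliminaries

We write $x^+=\max\{x,0\}$ and $p(R)=\sum_{j\in R}p_j$, and likewise for other job parameters. Lowering $\mathrm{ML}_0$ to $\delta(\mathcal J)$ if it is larger does not change the optimum. Put
$$L=\mathrm{ML}_0,\qquad q_j=p_j+\delta_j,\qquad D=\delta(\mathcal J)-L\ge0,\qquad Z=p(\mathcal J)+D=q(\mathcal J)-L .$$
We assume $n\ge2$ and $Z>0$, the other cases being trivial.

A *plan* for a job set $R$ consists of an order of $R$ and a *size* $z_j\in[p_j,q_j]$ for each job. Its *repair* is $\sum_j(z_j-p_j)$. Its *cost* is the total weighted completion time when jobs of these sizes run consecutively from time $0$. A job is *empty* if $z_j=p_j$ and *full* if $z_j=q_j$. Let $F(\sigma,d)$ be the least cost of a plan with order $\sigma$ and repair at least $d$.

The first lemma restates the observation of Bock *et al.* [3] that maintenance should be done as late as possible.

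**Lemma 1.** *Let $0\le d\le\delta(R)$. The value $F(\sigma,d)$ is attained by the* late plan, *which distributes exactly $d$ units of repair greedily from the last job backwards. In this plan*
$$C_j=p(\{\text{jobs up to and including } j\})+\big(d-\delta(\{\text{jobs after } j\})\big)^+. \tag{1}$$
*For an order $\pi$ of $\mathcal J$, the best feasible schedule with order $\pi$ has objective value $F(\pi,D)$.*

*Proof.* The jobs after $j$ carry at most their total deterioration as repair. Hence (1) is a lower bound for every plan with repair at least $d$, and the late plan attains it for all $j$.

In a feasible schedule, the maintenance time before $j$ is at least
$$(\delta(\{\text{jobs up to and including } j\})-L)^+=(D-\delta(\{\text{jobs after } j\}))^+ .$$
Conversely, take the late plan and put an MA of length $z_j-p_j$ before each job $j$. Every MA of positive length raises the level to exactly $\delta_j\le\mathrm{ML}^{\max}$, and the schedule is feasible. ∎

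For fixed sizes, the optimal orders are those with non-decreasing ratio $z_j/w_j$ (Smith's rule [16]). Let $W(t)=w(\{j: z_j/w_j>t\})$. The cost of such an order has the standard expressions
$$\Phi(z)=\sum_j w_jz_j+\sum_{i<j}\min\{w_iz_j,w_jz_i\}=\frac12\int_0^\infty W(t)^2\,dt+\frac12\sum_jw_jz_j. \tag{2}$$
The function $\Phi$ is non-decreasing in each coordinate and homogeneous of degree one. By Lemma 1,
$$\mathrm{OPT}=\min\Big\{\Phi(z):\ p\le z\le q,\ \sum_jz_j=Z\Big\}\ \ge\ Z. \tag{3}$$
We call the vectors in (3) *feasible*. Conversely, any $0\le p\le q$ and $Z\in[p(\mathcal J),q(\mathcal J)]$ define an instance, with $\delta=q-p$, $\mathrm{ML}_0=q(\mathcal J)-Z$ and $\mathrm{ML}^{\max}=\delta(\mathcal J)$. Our reductions specify instances in this way.

**Lemma 2.** *Suppose that all weights are $1$ and $q_1\le\dots\le q_n$. Then (3) has an integral optimal solution $z$ with the following properties.*

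*(a) If $i<j$ and $p_i\le p_j$, then $z_i\le z_j$, and $i$ is empty or $j$ is full.*

*(b) If $p_s<z_s<q_s$ and $p_j>p_s$, then $j$ is empty when $q_j\le z_s$, and full when $q_j>z_s$.*

*Proof.* Every optimal $z$ satisfies, for all $i\ne j$,
$$\min\{z_i,z_j\}\le p_i\qquad\text{or}\qquad\max\{z_i,z_j\}\ge q_j. \tag{4}$$
Otherwise, for small $\xi>0$, it is feasible to give $i$ the size $\min\{z_i,z_j\}-\xi$ and $j$ the size $\max\{z_i,z_j\}+\xi$. This moves $\xi$ from an earlier position of the SPT order to a later one, and strictly lowers the cost.

By (4), at most one job is neither empty nor full. Since $Z$ is an integer, $z$ is integral.

Choose an optimal $z$ that maximizes $\sum_j jz_j$. In (a), if $z_i>z_j$, then exchanging the two sizes is feasible, keeps $\Phi$ and increases this sum. So $z_i\le z_j$, and (4) gives the rest of (a).

In (b), we have $\min\{z_s,z_j\}>p_s$, so (4) for the pair $(s,j)$ gives $\max\{z_s,z_j\}\ge q_j$. If $q_j>z_s$, then $j$ is full. If $q_j\le z_s$, then $\max\{z_s,z_j\}<q_s$, and (4) for the pair $(j,s)$ shows that $j$ is empty. ∎

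For $\eta\ge0$, define a *grid* by $g_0=0$ and $g_{i+1}=g_i+1+\lfloor\eta g_i\rfloor$. Let $\rho(x)$ be the least grid point that is at least $x$. Then
$$x\le\rho(x)\le(1+\eta)x\qquad\text{for every integer }x\ge0. \tag{5}$$
Since $g_{i+1}\ge\max\{g_i+1,(1+\eta)g_i\}$, for $0<\eta\le1$ and $Y\ge2$ there are $O(\eta^{-1}\log Y)$ grid points in $[0,Y/\eta]$.

## 3 Strong NP-hardness of the problem $(1|p\mathrm{MA}|\sum_j w_jC_j)$

We reduce from the following NP-complete problem [6, 8].

> **3-Dimensional Matching.**
> *Instance:* Disjoint sets $V_1,V_2,V_3$ of size $\nu$, and $\mu$ triples from $V_1\times V_2\times V_3$.
> *Query:* Is there a *matching*, that is, a set of triples covering every element exactly once?

We may assume that every element $x$ lies in $\deg(x)\ge1$ triples. We first encode the instance by weighted points in the plane.

Let $\Lambda=16\nu$, $H=100(\Lambda+\mu)$, $(c_1,c_2,c_3)=(0,1,3)$ and $(d_1,d_2,d_3)=(1,1,-2)$. For the $i$-th element $x$ of $V_h$, put
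$$u(x)=H+c_h\Lambda+4i,\qquad u'(x)=u(x)+d_h .$$
These $6\nu$ numbers are distinct. For the $k$-th triple, each of its elements $x$, and each $v\in\{\mu+1-k,\ \mu+1+k\}$, create an *unprimed* point $(u(x),v)$ and a *primed* point $(u'(x),v)$. Let $\mathcal P$ be the set of these points. The point $j=(u_j,v_j)$ has weight
$$w_j=u_j+v_j\in[H,\,1.04H].$$

Each axis-parallel line receives a target:

| Line | Target |
|---|---|
| $v=\mu+1\pm k$ | the total weight of its three unprimed points |
| $u=u(x)$ | $2(u(x)+\mu+1)$ |
| $u=u'(x)$ | $2(\deg(x)-1)(u'(x)+\mu+1)$ |
| any other line | $0$ |

A set $T\subseteq\mathcal P$ is *exact* if its weight on every line equals the target.

**Lemma 3.** *An exact set exists if and only if a matching exists.*

*Proof.* Given a matching, take the unprimed points of its triples and the primed points of all other triples. This set is exact, because $d_1+d_2+d_3=0$ and the two $v$-coordinates of a triple sum to $2(\mu+1)$.

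Conversely, let $T$ be exact. By the range of the weights, $T$ has exactly three points on each line $v=\mu+1\pm k$. Since $3(4\nu+1)<\Lambda$, their coefficients $c_h$ sum to $4$. So there is one point for each element of the triple. The values $d_h$ of the primed ones sum to $0$, so all three or none are primed.

Likewise, $T$ has exactly two points on the line $u=u(x)$, and their $v$-coordinates sum to $2(\mu+1)$. Exactly one of them has $v>\mu+1$. Hence the triples $k$ for which $T$ is unprimed on the line $v=\mu+1+k$ form a matching. ∎

Next we measure exactness by a quadratic function. Let $X$ be the sum of the targets of the lines $v=\text{const}$, so that exact sets have weight $X$. Let $\tau_t$ be the sum of the targets of the lines with $v\ge t$. Let $\sigma_t$ be $w(\{j:u_j\ge t\})$ minus the sum of the targets of the lines with $u\ge t$. For $T\subseteq \mathcal P$ and $S=\mathcal P\setminus T$, define
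$$E(T)=\frac12\sum_{t=1}^{2H}\Big[\big(w(\{j\in S:u_j\ge t\})-\sigma_t\big)^2+\big(w(\{j\in T:v_j\ge t\})-\tau_t\big)^2\Big].$$
Then $E(T)=0$ if $T$ is exact, and $E(T)\ge\frac12$ otherwise.

By (2), the cost of a job set $A$ with ratios $a_j$, scheduled alone, is
$$\Psi(A,a)=\sum_{j\in A}w_j^2a_j+\sum_{i,j\in A,\ i<j}w_iw_j\min\{a_i,a_j\}.$$
As polynomials in the indicator variables of $S$, the functions $E(T)$ and $\Psi(S,u)+\Psi(T,v)$ have the same mixed quadratic terms. We can therefore compute polynomially bounded numbers $e_0,e_j\in\frac12\mathbb Z$ such that, for all $T$,
$$E(T)=\Psi(S,u)+\Psi(T,v)-X\sum_{j\in T}w_jv_j+e_0+\sum_{j\in S}e_j. \tag{6}$$

Let $\Delta=1+\sum_{j\in\mathcal P}w_j^2$ and let $M$ be a large integer. The scheduling instance has the following jobs:

| Job | Weight | $p$ | $q$ |
|---|---|---|---|
| $j\in\mathcal P$ | $w_j$ | $w_ju_j+e_j/M$ | $w_j(2M+v_j)$ |
| $r$ | $M$ | $M^2/2$ | $M^2/2$ |
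| $s$ | $M$ | $M^2-\Delta$ | $M^2$ |

The total size is $Z=\frac32M^2+2MX$, and the objective threshold is $Q=Q_0+\frac14$, where
$$Q_0=2M^3+\tfrac32M^2X+M\Big(X^2+\sum_{j\in\mathcal P}w_ju_j\Big)-e_0 .$$

In this section, $O^*(f)$ denotes a quantity whose absolute value is at most $f$ times a fixed polynomial in $\nu+\mu$ that does not depend on $M$. We use finitely many such estimates, so a polynomially bounded $M$ is large enough for all of them. In particular, $0<p_j\le q_j$ for all jobs, and $p(\mathcal J)\le Z\le q(\mathcal J)$. Times will be scaled to integers at the end; (3) does not depend on integrality.

We show that a matching exists if and only if $\mathrm{OPT}\le Q$.

### 3.1 Proof of "only if"

For $T\subseteq\mathcal P$ with $w(T)=X$, define the vector $z^T$ by making $T$ full and $S$ empty, and setting
$$z_r=M^2/2,\qquad z_s=M^2-p(S)-\sum_{j\in T}w_jv_j.$$
The sizes sum to $Z$, and $z_s\in[M^2-\Delta,M^2]$. So $z^T$ is feasible.

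**Lemma 4.** *If $w(T)=X$, then $\Phi(z^T)=Q_0+E(T)+O^*(1/M)$. In particular, $\mathrm{OPT}\le Q$ if a matching exists.*

*Proof.* Smith's rule gives the order $S,r,s,T$. Charge each job its size times the total weight of itself and the later jobs. The four parts contribute
$$\begin{aligned}
S:&\quad (2M+X)\,p(S)+\Psi(S,u)+O^*(1/M),\\
r:&\quad (2M+X)M^2/2,\\
s:&\quad (M+X)\Big(M^2-p(S)-\sum_{j\in T}w_jv_j\Big),\\
T:&\quad MX^2+M\sum_{j\in T}w_j^2+\Psi(T,v).
\end{aligned}$$
Now $Mp(S)=M\sum_{j\in S}w_ju_j+\sum_{j\in S}e_j$ and $w_j^2-w_jv_j=w_ju_j$. Adding the four lines and using (6) gives the formula. The last assertion follows from Lemma 3. ∎

### 3.2 Proof of "if"

**Lemma 5.** *If a feasible $z$ has $\Phi(z)\le Q$, then a matching exists.*

*Proof.* For $j\in\mathcal P$, write $z_j=p_j+\xi_j\delta_j$ with $\xi_j\in[0,1]$. Then $z_j=2Mw_j\xi_j+O^*(1)$, and feasibility gives
$$\sum_{j\in\mathcal P}w_j\xi_j=X+O^*(1/M). \tag{7}$$

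Use the first expression in (2). The terms involving only $r$ and $s$ sum to $2M^3+O^*(M)$. For $j\in\mathcal P$, the pairs $\{j,r\}$ and $\{j,s\}$ contribute $M^2w_j\phi(\xi_j)+O^*(M)$, where
$$\phi(\xi)=\min\{2\xi,\tfrac12\}+\min\{2\xi,1\}\ \ge\ \tfrac32\xi+\tfrac32\min\{\xi,1-\xi\}.$$
The inequality holds because $\phi$ is concave and equality holds at $0$, $\frac12$ and $1$. All other terms of (2) are non-negative. Since $Q=2M^3+\frac32M^2X+O^*(M)$, it follows from (7) that $\min\{\xi_j,1-\xi_j\}=O^*(1/M)$ for every $j$.

Let $T=\{j:\xi_j>\frac12\}$. By (7), the integer $w(T)-X$ is $O^*(1/M)$, hence zero. Under $z$, the jobs of $S$ have ratio $O^*(1)$ and those of $T$ have ratio $2M+O^*(1)$. So a Smith order for $z$ has the form $S,r,s,T$.

Keep this order and replace $z$ by $z^T$. No size before $s$ increases, no size after $s$ decreases, and the total is unchanged. Therefore no completion time increases, and $\Phi(z^T)\le\Phi(z)\le Q$. Lemma 4 gives $E(T)\le\frac14+O^*(1/M)<\frac12$. Thus $T$ is exact, and Lemma 3 applies. ∎

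**Theorem 6.** *The problem $(1|p\mathrm{MA}|\sum_jw_jC_j)$ is strongly NP-hard. It has no FPTAS unless* P = NP.

*Proof.* Multiply all times and $Q$ by $4M$. All data become polynomially bounded integers, and Lemmas 4 and 5 give the reduction. Every $F(\pi,D)$ is then a polynomially bounded integer, so an FPTAS would find an optimal order in polynomial time. ∎

## 4 A running time lower bound for $(1|p\mathrm{MA}|\sum_jC_j)$

Abboud *et al.* [1] proved that, assuming SETH, for every $\gamma>0$ there is a $\gamma'>0$ such that Subset Sum with $m$ numbers and target $B$ cannot be solved in time $O(B^{1-\gamma}2^{\gamma' m})$. We combine this with a simplified form of the paired-job instance of Luo *et al.* [12], for which (2) gives a short analysis.

**Theorem 7.** *Assume SETH and let $0<\gamma<1$. Up to factors polynomial in the input length, $(1|p\mathrm{MA}|\sum_jC_j)$ has neither an exact algorithm with running time $2^{o(n)}(L+1)^{1-\gamma}$ nor an approximation scheme with running time $2^{o(n)}(1/\epsilon)^{1-\gamma}$.*

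*Proof.* Let $x_1,\dots,x_m\in[1,B]$ be the given integers. Put $y_i=x_1+\dots+x_i$ and $Y=y_m$, and assume $Y\ge B$. For $i=1,\dots,m$, create two jobs with $[p,q]=[y_{i-1},\,2Y-y_{i-1}]$. Add one job with $p=q=Y$, and let $Z=(2m+1)Y+2B$. Then
$$p(\mathcal J)\le(2m+1)Y\le Z\le(2m+3)Y\le q(\mathcal J).$$

For every feasible $z$ we have $\int_0^{2Y}W=Z$. By (2), $\Phi(z)$ therefore equals $\frac12\int_0^{2Y}(W(t)-m-1)^2\,dt$ plus a constant.

Let $y_{i-1}<t<y_i$. The single job and the pairs $i+1,\dots,m$ have sizes in $(t,2Y-t)$. So $W(t)-W(2Y-t)\ge2(m-i)+1$. Since $W$ is integral,
$$(W(t)-m-1)^2+(W(2Y-t)-m-1)^2\ge(m-i)^2+(m-i+1)^2,$$
with equality if and only if, for some $e\in\{0,1\}$,
$$W(t)=2m+1-i+e\qquad\text{and}\qquad W(2Y-t)=i+e. \tag{8}$$
Integrating gives an explicit lower bound $Q$ on OPT. We claim that $\mathrm{OPT}=Q$ if and only if some subset sums to $B$.

If $\Phi(z)=Q$, then (8) holds almost everywhere. As $W(t)$ is non-increasing and $W(2Y-t)$ is non-decreasing in $t$, the value $e$ is a constant $e_i$ on $(y_{i-1},y_i)$. Hence $Z=\int W=(2m+1)Y+2\sum_ie_ix_i$, that is, $\sum_ie_ix_i=B$.

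Conversely, let $\sum_ie_ix_i=B$ with $e_i\in\{0,1\}$, and put $e_0=0$. Make $1+e_i-e_{i-1}$ jobs of pair $i$ full and the others empty. Then (8) holds, the sizes sum to $Z$, and the cost is $Q$. This proves the claim.

Finally, $n=2m+1$, $L=O(m^2B)$ and $\mathrm{OPT}\le nZ=O(m^3B)$. With $\epsilon=1/(2nZ)$, an approximation scheme returns an optimal order. Either algorithm would thus solve Subset Sum in time $2^{o(m)}B^{1-\gamma/2}$, contradicting [1]. ∎

## 5 An exact algorithm and an FPTAS for $(1|p\mathrm{MA}|\sum_jC_j)$

In this section all weights are $1$, and jobs are indexed so that $q_1\le\dots\le q_n$. Both algorithms search the same acyclic graph. It depends on the grid parameter $\eta$, and the exact algorithm uses $\eta=0$.

### 5.1 A graph of nested plans

A *column* is a maximal set of jobs with equal processing time. Number the columns $1,\dots,h_1$ by increasing processing time.

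List each column by decreasing job index. The jobs in positions $x$ and $x'$ of the list belong to the same *group* if $\rho(x)=\rho(x')$. The first job of a group is its *leader*, and $\ell(j)$ denotes the leader of the group of $j$. Let $K$ be the number of groups.

The *value* of a group with leader $\ell$ is $\rho(q_\ell)$. Groups of equal value form a *band*. Number the bands $1,\dots,h_2$ by increasing value.

The nodes of the graph are the pairs $(\alpha,\beta)$ with $1\le\alpha\le h_1+1$ and $0\le\beta\le h_2$. The node $(\alpha,\beta)$ represents the set $R(\alpha,\beta)$ of jobs whose column is at least $\alpha$ and whose band is at most $\beta$. The *root* $(1,h_2)$ represents $\mathcal J$. Nodes with $\alpha=h_1+1$ or $\beta=0$ are *sinks*.

The *corner groups* of $(\alpha,\beta)$ are the groups in column $\alpha$ and band $\beta$. The jobs of column $\alpha$ in $R(\alpha,\beta)$ form a suffix of the list of that column, and the corner groups, if any, come first in this suffix.

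Each arc carries two job sets $A$ and $B$. A non-sink node $(\alpha,\beta)$ with job set $R$ has the following arcs.

* One *band arc* leads to $(\alpha,\beta-1)$. Here $A=\emptyset$, and $B$ consists of the jobs of $R$ in band $\beta$.
* For each $k$ from $0$ to the number of corner groups, a *column arc* leads to $(\alpha+1,\beta)$. Here $B$ consists of the first $k$ corner groups, and $A$ of the other jobs of $R$ in column $\alpha$.

There are at most $2h_1h_2+K$ arcs, and every path has at most $h_1+h_2$ of them.

An arc extends a plan for its head to a plan for its tail: put $A$ in front with all jobs empty, and $B$ at the end with all jobs full. Inside $A$ and $B$ we use any fixed order. If the inner plan has repair $m$ and cost $f$, then the extended plan has
$$\text{repair }\ m+\delta(B)\qquad\text{and}\qquad\text{cost }\ f+|B|\,m+c, \tag{9}$$
where $c\ge0$ depends only on the arc.

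A path ends with a *closing plan*. At a sink this is the plan with no jobs. At any other node $(\alpha,\beta)$, choose the leader $s$ of a corner group and an integer $\theta\in[p_s,q_s]$, and define four blocks:

* $A$ consists of the jobs after $s$ in the list of its column;
* $A'$ consists of the groups of $R(\alpha+1,\beta)$ whose leader has $q_\ell\le\theta$, by increasing column;
* $B'$ consists of the other groups of $R(\alpha+1,\beta)$, by increasing index of the leader;
* $B$ consists of the corner groups before that of $s$.

The closing plan has the order $A,A',s,B',B$. The jobs before $s$ are empty, those after $s$ are full, and $s$ has size $\min\{q_s,\rho(\theta)\}$. A closing plan with the size of $s$ left unspecified is a *frame*. Each leader gives at most $K$ frames.

**Lemma 8.** *Some path from the root, together with a closing plan at its last node, yields a plan for $\mathcal J$ with repair at least $D$ and cost at most $(1+\eta)^3\,\mathrm{OPT}$. If $\eta=0$, the repair can be taken to be exactly $D$.*

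*Proof.* Take $z$ from Lemma 2. We prove the following claim by induction from the sinks: from every node, some path and closing plan yield a plan with sizes $z'$, together with numbers $\hat z_j$ that are non-decreasing along the plan and satisfy
$$z_j\le z'_j\le\hat z_j\le\rho(z_{\ell(j)}). \tag{10}$$

The claim is trivial at a sink. Consider another node $(\alpha,\beta)$, with job set $R$. Let $P$ be the processing time of column $\alpha$ and $V$ the value of band $\beta$. Any numbers $\hat z_j$, $j\in R$, that satisfy (10) lie in $[P,V]$.

We will always set $\hat z_j=P$ on $A$ and $\hat z_j=V$ on $B$, which preserves monotonicity. This choice satisfies (10) provided that, under $z$, all jobs of $A$ are empty and all leaders in $B$ are full. In the case analysis, "empty" and "full" refer to $z$.

*Case 1: all leaders of $R$ in band $\beta$ are full.* Take the band arc and apply induction.

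Otherwise, some leader $b\in R$ in band $\beta$ is not full. Let $B$ be the longest initial run of corner groups with full leaders. There are two possibilities.

* Another corner group follows, with leader $s$. Then $s$ is not full, so all jobs after $s$ in the list are empty by Lemma 2(a).
* No corner group follows. Then every job $i\in R\setminus B$ of column $\alpha$ lies in a lower band. So $q_i<q_b$ and $p_i\le p_b$, and $i$ is empty by Lemma 2(a).

*Case 2: $s$ does not exist or is empty.* Take the column arc with this set $B$ and apply induction.

*Case 3: $p_s<z_s<q_s$.* Take the closing plan for $s$ and $\theta=z_s$. By Lemma 2(b), all jobs of $A'$ are empty and all leaders in $B'$ are full. Put $\hat z_j=p_j$ on $A'$, put $\hat z_s=\rho(z_s)$, and put $\hat z_j=\rho(q_{\ell(j)})$ on $B'$. Then (10) holds. The numbers are non-decreasing because $p_j\le q_j\le z_s$ on $A'$ and $q_{\ell(j)}>z_s$ on $B'$.

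This proves the claim. At the root, $z'\ge z$ gives repair at least $D$. If $\eta=0$, then (10) gives $z'=z$. Let $\bar z_j=z_{\ell(j)}$. The plan is in SPT order for $\hat z$, so its cost is at most $\Phi(\hat z)\le(1+\eta)\Phi(\bar z)$.

By Lemma 2(a), $z$ is non-increasing along the list of each column. If exactly $x$ jobs of a column have $z_j>t$, then at most $\rho(x)\le(1+\eta)x$ of its jobs have $\bar z_j>t$. So passing from $z$ to $\bar z$ multiplies $W(t)$ by at most $1+\eta$. Since $\Phi=\frac12\int(W^2+W)$ for unit weights, $\Phi(\bar z)\le(1+\eta)^2\Phi(z)$. ∎

**Lemma 9.** *Given the columns, groups and bands in sorted order, one can compute in $O(n+K^2)$ time the constants of (9) for all arcs, and the repair and cost of every frame as affine functions of the size of $s$.*

*Proof.* Summarize a block by its number of jobs, total size, repair and cost. The summary of a concatenation is obtained in constant time from the summaries of its parts. In $O(n)$ time, summarize every group when full, when empty, and when empty without its leader.

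Scanning each band and each column gives the summaries of all blocks $A$ and $B$. Two-dimensional prefix sums give $|R|$, $p(R)$ and $\delta(R)$ for all nodes. This takes $O(h_1h_2+K)$ time.

A block $A'$ consists of all groups in columns greater than $\alpha$ whose leader is among the $x$ leaders of smallest index, for some $\alpha$ and $x$. All these summaries can be tabulated, by decreasing $\alpha$, in $O(h_1K)$ time. For fixed $s$, the blocks $B'$ are suffixes of one list of groups and take $O(K)$ time together. Finally, $h_1,h_2\le K$. ∎

### 5.2 The dynamic program

A *label* at a node is a pair $(d,v)$, where $d$ is the repair still required and $v$ is the cost charged so far. Each label records its predecessor. The root has the label $(D,0)$. Along an arc, $(d,v)$ produces the label
$$d'=(d-\delta(B))^+,\qquad v'=v+|B|\,d'+c. \tag{11}$$
Nodes are processed in topological order.

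For the path of Lemma 8, let $m_i$ and $f_i$ be the repair and the cost of the nested plan at its $i$-th node, the root having number $0$.

**Lemma 10.** *(a) Suppose a path produces the label $(d,v)$, possibly with upward rounding of the second coordinate on the way. Complete the path by any plan for its last node with repair at least $d$ and cost $f$. The resulting order $\pi$ satisfies $F(\pi,D)\le v+f$.*

*(b) On the path of Lemma 8, a label at node $i-1$ with $d\le m_{i-1}$ produces by (11) a label with $d'\le m_i$ and $v'\le v+f_{i-1}-f_i$. If $d=m_{i-1}$, then $d'=m_i$.*

*Proof.* Apply (9) to the late plan with order $\sigma$ and repair exactly $d'$. This gives
$$F(A\sigma B,d)\le F(\sigma,d')+|B|\,d'+c .$$
Summing along the path proves (a). Part (b) follows by comparing (11) with the identities $m_i=m_{i-1}-\delta(B)\ge0$ and $f_{i-1}-f_i=|B|m_i+c$. ∎

**Theorem 11.** *The problem $(1|p\mathrm{MA}|\sum_jC_j)$ can be solved in $O(n^2(1+\min\{L,D\}))$ time.*

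*Proof.* Take $\eta=0$. There are $O(n^2)$ arcs and frames. At a node with job set $R$, keep only labels with $\delta(R)-L\le d\le\delta(R)$, and for each $d$ only the least $v$. Since $d$ is an integer in $[0,D]$, at most $1+\min\{L,D\}$ labels remain.

Complete every label with every frame at its node, giving $s$ the least admissible size for which the repair is at least $d$, if there is one. At a sink, accept the label with $d=0$. Return the order with the least total $v+f$.

On the path of Lemma 8, $m_0=D$, so $\sum_j(q_j-z_j')=L$. Hence $0\le\delta(R)-m_i\le L$ at its $i$-th node. By Lemma 10(b), that node keeps a label with $d=m_i$ and $v\le f_0-f_i$. Some total is therefore at most $f_0\le\mathrm{OPT}$, and the returned order is optimal by Lemma 10(a). By Lemma 9, each pair of a label with an arc or a frame takes constant time. ∎

### 5.3 The approximation scheme

Let $0<\epsilon\le\frac12$ and $\eta=1/\lceil14/\epsilon\rceil$. If $n!\le1/\eta$, the algorithm $\mathcal A_\epsilon$ tries all orders. Otherwise it performs four steps.

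1. **Rounding.** Keeping $D$ fixed, replace each $\delta_j$ by $\min\{\delta_j,D\}$. Round every $p_j$ and $\delta_j$ up, and $D$ down, to multiples of $\eta Z/n^2$, and take this number as the new time unit. Then replace each $p_j$ by $\rho(p_j)$. We still have $D\le\delta(\mathcal J)$, so these data define an instance. The remaining steps work on it, and $\mathrm{OPT}'$ denotes its optimum.

2. **Preparation.** Build the graph, and compute $U$ with $\mathrm{OPT}'\le U\le2\,\mathrm{OPT}'$. For $U$ we use the $2$-approximation of [12, Theorem 13], which sorts the jobs by $q_j$ and then re-sorts by $p_j$ the longest prefix of total deterioration at most $L$. Put $h=\max\{h_1,h_2\}$ and $\kappa=\eta U/(4h)$.

3. **Propagation.** Apply (11), rounding $v'$ up to a multiple of $\kappa$ after each arc. Discard labels with $v>2U$. For each node and each $v$, keep only the least $d$.

4. **Closing.** For each distinct closing plan, find the label of least $v$ at its node among those whose $d$ is at most the repair of the plan. Return the order with the least total $v+f$, scheduled on the original instance as in Lemma 1.

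**Theorem 12.** *The algorithm $\mathcal A_\epsilon$ is a $(1+\epsilon)$-approximation algorithm for $(1|p\mathrm{MA}|\sum_jC_j)$. Its running time is*
$$O\big(\min\{\,n^3/\epsilon,\ \ n+\epsilon^{-4}\log^5(1/\epsilon)\,\}\big).$$

*Proof.* If $n!\le1/\eta$, enumeration takes $O(n/\eta)$ time and $n=O(\log(1/\eta))$, so both bounds hold. Assume $n!>1/\eta$.

*Performance ratio.* We measure all costs in the original time unit. By (1), capping the $\delta_j$ changes no value $F(\pi,D)$. Rounding to multiples raises the first term of (1), and lowers the second, each by at most $\eta Z/n$. So it changes $F(\pi,D)$ by at most $\eta Z\le\eta\,\mathrm{OPT}$. Applying $\rho$ multiplies the value by a factor between $1$ and $1+\eta$.

Hence $\mathrm{OPT}'\le(1+\eta)^2\mathrm{OPT}$, and the original value of any order exceeds its rounded value by at most $\eta\,\mathrm{OPT}$.

The path of Lemma 8 has at most $2h$ arcs, and
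$$f_0+2h\kappa\le\big((1+\eta)^3+\eta\big)\mathrm{OPT}'\le(1+\eta)^4\,\mathrm{OPT}'\le2U .$$
By induction and Lemma 10(b), its $i$-th node keeps a label with $d\le m_i$ and $v\le f_0-f_i+i\kappa$. By Lemma 10(a), the returned order has rounded value at most $(1+\eta)^4\mathrm{OPT}'$. Its original value is therefore at most
$$\big((1+\eta)^6+\eta\big)\mathrm{OPT}\le e^{7\eta}\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.$$

*Running time.* After Step 1, all $p_j$ and $q_j$ are integers of size $O(n^2/\eta)$. So the number of relevant grid points is at most some $\Gamma=\Theta(\eta^{-1}\log n)$. Radix sort with base $n+1/\eta$ needs a constant number of passes, and $\rho$ is evaluated by merging a sorted list with the grid. Thus Step 1, the value $U$, and the columns, groups and bands take $O(n+\Gamma)$ time.

Processing times and band values are grid points, and each column has at most $\Gamma$ groups. Therefore
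$$h\le\min\{n,\Gamma\},\qquad K\le\min\{n,\Gamma^2\}.$$

Each node has $O(h/\eta)$ labels, stored in an array indexed by $v/\kappa$. So Step 3 takes $O((h^2+K)h/\eta)$ time.

For a fixed leader $s$, the closing plan changes only when $\theta$ passes a grid point or the value $q_\ell$ of a leader. One sweep lists these $O(K+\Gamma)$ plans. Each is handled by a binary search in the prefix minima of the label array. With Lemma 9, the total time is
$$O\big(n+(h^2+K)h/\eta+K(K+\Gamma)\log(h/\eta)\big). \tag{12}$$

Using $h,K\le n$, the bound (12) is $O(n^3/\eta+n\eta^{-1}\log n\,\log(n/\eta))$. Since $1/\eta<n!$, we have $\log(n/\eta)=O(n\log n)$, and the bound is $O(n^3/\eta)$.

Using $h\le\Gamma$ and $K\le\Gamma^2$, the bound (12) is $O(n+\Gamma^4\log\Gamma)$. This is $O(n+\eta^{-4}\log^5(1/\eta))$ if $n\le\eta^{-5}$, and $O(n)$ otherwise. ∎

## 6 A PTAS for $(1|p\mathrm{MA}|\sum_jw_jC_j)$

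By Theorem 6, an FPTAS is not to be expected with weights. We obtain a PTAS by coarsening one of the two priority orders to $O(1/\epsilon)$ classes and running a dynamic program along the other.

**Theorem 13.** *For every fixed $\epsilon>0$, the problem $(1|p\mathrm{MA}|\sum_jw_jC_j)$ has a polynomial time $(1+\epsilon)$-approximation algorithm.*

*Proof.* If $D=0$, Smith's rule is optimal, so let $D>0$. Assume $\epsilon\le1$, and put $\eta=1/\lceil8/\epsilon\rceil$, $a_j=p_j/w_j$ and $b_j=q_j/w_j$.

*Guessing.* Take an optimal late plan, with sizes $z$. Its sizes are integers and its order obeys Smith's rule. Let $s$ be its first job with positive repair. Let $\tau$ be the value $b_j$ of the job following $s$, or $\max_jb_j$ if $s$ is last. Jobs before $s$ are empty and have $a_j\le\tau$. Jobs after $s$ are full and have $b_j\ge\tau$.

Guess $s$, $\tau$ and the positive integer $\min\{q_s,\rho(z_s)\}$, and fix the size of $s$ at this integer. This multiplies $\Phi$ by at most $1+\eta$ and does not lower the total size.

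Among the other jobs, fix those with $a_j>\tau$ as full and those with $b_j<\tau$ as empty. The rest are *free* and satisfy $a_j\le\tau\le b_j$. For a set $T$ of free jobs, let $z^T$ make $T$ full and the other free jobs empty. Its function $W$ is
$$W_T(t)=W_\emptyset(t)+w(\{j\in T:a_j\le t<b_j\}).$$
Let $T^*$ be the set of free jobs after $s$, and let $\lambda=w(T^*)$.

We also guess cut points $t_0=0,t_1,\dots,t_{1/\eta}$. Here $t_i$ is the least $t\ge0$ with $w(\{j\in T^*:a_j\le t\})\ge i\eta\lambda$. Each $t_i$ is $0$ or some $a_j$, so the total number of guesses is polynomial. The jobs of $T^*$ with $a_j$ strictly between two consecutive cut points weigh at most $\eta\lambda$, and none has $a_j>t_{1/\eta}$.

*A simpler objective.* Let $\hat a_j$ be the largest cut point that is at most $a_j$. Define
$$\hat W_T(t)=W_\emptyset(t)+w(\{j\in T:\hat a_j\le t<b_j\}),\qquad \hat\Phi(T)=\frac12\int_0^\infty\hat W_T^2+\frac12\sum_jw_jz^T_j .$$
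Clearly $\hat\Phi(T)\ge\Phi(z^T)$ for every $T$.

For $t\ge\tau$ we have $\hat W_{T^*}(t)=W_{T^*}(t)$. For $t<\tau$, the difference is the weight of the jobs of $T^*$ with $\hat a_j\le t<a_j$. These lie strictly between the same two consecutive cut points. So the difference is at most $\eta\lambda\le\eta W_{T^*}(t)$. Hence
$$\hat\Phi(T^*)\le(1+\eta)^2\,\Phi(z^{T^*})\le(1+\eta)^3\,\mathrm{OPT}.$$

*The dynamic program.* Scan the free jobs by non-increasing $b_j$, maintaining a family of subsets that initially contains only $\emptyset$. The *state* of a subset $T$ consists of $\hat\Phi(T)$ and, for each distinct cut point $t$, the weight $X_t=w(\{i\in T:\hat a_i=t\})$.

Expanding the square shows that adding the next job $j$ raises $\hat\Phi$ by
$$w_j\int_{\hat a_j}^{b_j}W_\emptyset+\tfrac12w_j^2(b_j-\hat a_j)+\tfrac12w_j\delta_j+w_j\sum_tX_t\,\big(b_j-\max\{t,\hat a_j\}\big)^+ .$$
So the new state is an affine function of the old one, with non-negative coefficients.

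For each job, extend every kept subset both with and without it. Then partition the states into boxes, using in each coordinate the class $\{0\}$ and the intervals between consecutive powers of $1+\eta/n$. In each box keep one subset with the largest $\delta(T)$. Every non-zero coordinate lies between $1$ and $3w(\mathcal J)^2\max_jq_j$. So the number of boxes is polynomial for fixed $\eta$.

By induction, after $k$ jobs some kept subset has total deterioration at least that of the scanned part of $T^*$, and a state at most $(1+\eta/n)^k$ times the state of that part. At the end, some kept $T$ therefore satisfies $\sum_jz_j^T\ge Z$ and
$$\Phi(z^T)\le\hat\Phi(T)\le e^{\eta}(1+\eta)^3\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.$$

Over all guesses, choose the kept vector of least $\Phi$ among those with total size at least $Z$. Its Smith order $\pi$ has $F(\pi,D)\le(1+\epsilon)\,\mathrm{OPT}$, and Lemma 1 gives the schedule. ∎

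## 7 Concluding remarks

Unless P = NP, the approximability of both partial maintenance problems is now determined. The unweighted problem is NP-hard [12] and has an FPTAS that runs in linear time for every fixed accuracy. The weighted problem has a PTAS and no FPTAS.

One bound in Theorem 12 is linear in $n$ and the other is linear in $1/\epsilon$. We do not know whether time $n+1/\epsilon$, up to logarithmic factors, can be achieved; Theorem 7 does not exclude it. We also do not know whether the weighted problem has a scheme whose polynomial degree is independent of $\epsilon$. Finally, Lemma 1 relies on the free choice of MA lengths, so our results do not cover the full maintenance variant of [3].
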